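# The Memory Required for Entropy Clustering of Massive-Domain Data Streams

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the memory needed to cluster a stream of categorical records over arbitrarily large domains, when quality is measured by within-cluster Shannon entropy. Consider $N$ records with $d$ attributes, and let $0<\epsilon\le1$. We show that one pass and $k^{1+1/\epsilon}\cdot\mathrm{poly}(d,\log(kN),1/\epsilon)$ words suffice to produce, with probability 0.9, an assignment rule whose $k$ clusters are within a factor $1+\epsilon$ of optimal. The domain size affects only the word length. Conversely, for $\epsilon\le1/4$ and $d\ge2$, every method needs $k^{1+(1-1/d)/\epsilon}$ bits up to polynomial factors, whether it returns a rule or labels records on arrival. The bounds match once $d\ge(\ln k)/\epsilon$. Allowing an additive error, we also label randomly ordered streams on arrival, and find the best rule in any fixed finite family. The algorithms use exhaustive search, so the results concern memory rather than time.**

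## I. Introduction

Network addresses, account numbers and product codes take too many values to be tabulated. Aggarwal [1] called streams with such attributes *massive-domain* streams, and asked whether they can be clustered as well in small space as in unlimited space. His CSketch algorithm keeps a count-min sketch for each cluster and gives each record to the cluster with the largest estimated dot product. The analysis shows that a single assignment is unlikely to be wrong by more than a tolerance $b$, given the earlier assignments. It does not compare the final clustering with the best one, and the tolerance can hide structure carried by infrequent values.

We take up the question for the final clustering. A categorical cluster is summarized by the frequencies of its values. The negative log-likelihood of the records under these frequencies is the total within-cluster Shannon entropy, a standard objective for categorical data [5], [16].

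The choice of objective matters in a massive domain. The quantity called entropy in the experiments of [1] is the Gini index of a withheld field. On the clustered attributes, this index is the $k$-means cost of indicator vectors, and it saturates. Suppose that each of $k$ equal groups spreads evenly over its own $s$ values. Separating the groups lowers the Gini index only from $1-1/(ks)$ to $1-1/s$. It lowers the Shannon entropy by $\ln k$, however large $s$ is.

Our results are as follows, with polynomial factors suppressed.

- For $\epsilon\le1$ and any arrival order, $k^{1+1/\epsilon}$ words suffice to find a $(1+\epsilon)$-approximate assignment rule (Theorem 1).
- In random order, this space also suffices to label each record on arrival, as CSketch does. There is then an additive error, which is small per record on long streams (Theorem 2).
- For any fixed family of rules with $S$-bit descriptions, $kS$ words suffice to find the best member up to a small additive error per record (Theorem 3). No value needs to be frequent.
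- For $\epsilon\le1/4$ and $d\ge(\ln k)/\epsilon$, the bound $k^{1+1/\epsilon}$ is optimal, even in random order. Exponential dependence on $1/\epsilon$ is already necessary for $d=2$ (Theorem 4 and Corollary 1).

The exponent has a simple origin. A label carries at most $\ln k$ nats about a value, while a value of frequency below $1/s$ in its cluster costs more than $\ln s$ nats per occurrence. Such values can be neglected when $s\approx k^{1/\epsilon}$, which leaves about $ks$ values per attribute to remember. The upper bound must find these without knowing the clusters, and must avoid storing a count for every pair of a cluster and a remembered value. The lower bound must exclude every other encoding, including all uses of hashing.

After reviewing earlier work, we give the algorithms in Section II and the lower bound in Section III. Section IV lists what remains open.

### A. Related Work

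COOLCAT [5] minimizes our objective incrementally, without an approximation guarantee. Up to scaling, the objective is Kullback–Leibler clustering of indicator vectors, for which Chaudhuri and McGregor [8] give an offline $O(\log N)$-approximation. The approximation schemes and coresets of [2], [3], [17] require probabilities bounded away from zero, which fails for indicator vectors.

Cicalese and Laber give an offline $O(\log^2k)$-approximation for the related entropy impurity of count vectors [9], and prove that problem APX-hard [10]. The device of merging rare coordinates and applying the chain rule appears in [9]. Our Lemma 2 is a quantitative refinement of it.

Streaming approximation schemes with space polynomial in $k$ and $1/\epsilon$ are known for Euclidean clustering [11] and Hamming $k$-median [12]. The entropy of a single stream can also be estimated in space polynomial in $1/\epsilon$ [7]. Our lower bound separates entropy clustering from all of these problems. We know of no earlier streaming approximation scheme for it with space independent of the domain, and of no earlier space lower bound exponential in $1/\epsilon$.

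We borrow the Misra–Gries summary [19] with its tail analysis [6], concise samples [13], and the suffix-count estimator of [4], [7]. The shared table in our models resembles back-off smoothing [15].

## II. Dictionary-based Clustering Model

The stream consists of records $X_1,\dots,X_N$ with $d$ attributes, each over a domain of size at most $M$. Values are tagged with their attribute. An *entry* is one attribute of one record. We assume that $k\ge2$ and that $N\ge2$ is known. A word holds $O(\log(NMd))$ bits, and entropies are in nats. We write poly for a polynomial in $d$, $\log(kN)$, and the reciprocals of the accuracy parameters $\epsilon$ and $\alpha$ where these occur.

A *labeling* $J$ gives each stream position a label in $\{1,\dots,k\}$. Let $m_j$ be the size of cluster $j$, and $q_j(v)$ the count of value $v$ in it. The cost of $J$ is

$$E(J)=\sum_j\sum_v q_j(v)\ln\frac{m_j}{q_j(v)}=N\sum_{r=1}^d H(X^r\mid J).\tag{1}$$

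Here $X^r$ and $J$ are the $r$th value and the label at a uniformly random position. Let OPT be the minimum cost over all labelings.

A small-space algorithm cannot store $N$ labels. It can announce them on arrival, or it can return a *rule*, which is a map $\phi$ from all possible records to labels. We write $E(\phi)$ for the cost of the labeling induced by $\phi$. Our algorithm has three components.

*The dictionary.* A dictionary contains at most $L$ values of each attribute. A record is *reduced* by replacing every value outside the dictionary with a blank symbol for that attribute. Reduced records use at most $V=d(L+1)$ symbols. Let $\tilde E(J)$ be the cost of $J$ on the reduced stream.

We obtain the dictionary from one Misra–Gries table of $L$ counters per attribute. An arriving value increments its counter or takes a free one. If neither is possible, it is discarded, all $L$ counters are decremented, and those reaching zero are freed. The dictionary consists of the values holding counters at the end.

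*The models.* Fix $s>1$ and $0<\eta\le1$, and put $\theta=\ln k/\ln s$. A *model* $c$ has between one and $k$ clusters and is specified by the following integers:

- a size $m_j\in[1,N]$ for each cluster;
- for each cluster, a list of at most $ds$ symbols with counts $q_j(v)\in[1,N]$, whose sum is at most $dm_j$;
- one table $g(v)\in[0,N]$ over all symbols, shared by the clusters, whose sum is at most $d\sum_jm_j$.

These define the positive vectors

$$c_j(v)=\begin{cases}q_j(v)/m_j&\text{if cluster $j$ lists $v$,}\\[2pt] (g(v)+\eta/V)/(km_j)&\text{otherwise.}\end{cases}\tag{2}$$

The vectors need not be normalized. The loss of a reduced record $y$ in cluster $j$ is

$$\ell(y,c_j)=\sum_vc_j(v)-d-\sum_{v\in y}\ln c_j(v).\tag{3}$$

It is nonnegative, since $x-1-\ln x\ge0$. The rule $\phi_c$ reduces a record and picks the first cluster of least loss. Let $\psi_c(y)=\min_j\ell(y,c_j)$, and let $\Psi(c)$ be the sum of $\psi_c$ over the reduced stream.

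Let $\mathcal C$ be the set of models. For the largest cluster of any model, $\sum_vc_j(v)\le2d+1$ and every $c_j(v)\ge\eta/(kNV)$. This and a count of the specifications give

$$0\le\psi_c\le\Lambda:=d+1+d\ln\frac{kNV}{\eta},\qquad \ln|\mathcal C|=O\big((kds+V)\ln(NV)\big).\tag{4}$$

*The samples.* Level $i$ keeps each original record independently with probability $2^{-i}$. Equal records are stored once, with a counter. A level is abandoned when it holds too many distinct records.

The algorithm appears in Figure 1. For a target accuracy $0<\epsilon\le1$, its parameters are

$$s=e\,k^{1/\epsilon},\qquad \eta=\frac{\epsilon-\theta}{20}=\frac{\epsilon^2}{20(\epsilon+\ln k)},\qquad L=k+\Big\lceil\frac{ks\ln k}{\eta}\Big\rceil,$$

$$T=\big\lceil3\Lambda\eta^{-2}\ln\big(100|\mathcal C|(2+\log_2N)\big)\big\rceil.$$

```
Algorithm EntropySketch(Stream: D, NumClusters: k, Accuracy: ε)
begin
  Start an L-counter Misra-Gries table for each attribute;
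  Start an empty sample at each level i = 0, ..., ceil(log2 N);
  for each arriving record X do
    Pass the d values of X to their tables;
    Add X to each live level i with probability 2^(-i);
    Abandon any level with more than k + 100T distinct records;
  if no level is live then return an arbitrary rule;
  Reduce the sample of the lowest live level with the dictionary;
  return the dictionary and a model of least loss on that sample;
end
```

Fig. 1. One-pass construction of an assignment rule

### A. Analysis

Let $R$ be the number of records that differ from all of the $k$ most frequent records. Let $F_r$ be the number of entries of attribute $r$ outside its $k$ most frequent values. Let $\Delta_r$ be the largest count of a value of attribute $r$ outside the dictionary, or zero if there is none.

*Lemma 1:* Every nonzero cost exceeds $1/2$. Moreover, $R\le2\,\mathrm{OPT}$, and the Misra–Gries dictionary satisfies $\sum_r\Delta_r\le2\,\mathrm{OPT}/(L+1-k)$.

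*Proof:* Fix a labeling, and choose a most frequent value for each cluster and attribute. An entry with any other value has $q_j(v)\le m_j/2$, so it contributes at least $\ln2>1/2$ to (1). If there is no such entry, the cost is zero. The chosen values number at most $k$ per attribute and form at most $k$ records. Hence there are at least $\max(R,\sum_rF_r)$ such entries. An optimal labeling gives $\max(R,\sum_rF_r)\le2\,\mathrm{OPT}$.

A decrement step removes one occurrence of each of $L+1$ distinct values. At least $L+1-k$ of these lie outside the $k$ most frequent, so there are at most $F_r/(L+1-k)$ steps. A value outside the dictionary has lost all its occurrences, at most one per step. ■

Both the dictionary and the compression of a clustering into a model lose information. The next lemma shows that a single factor $1+\theta$ pays for the two losses together. This is needed for the exact exponent.

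*Lemma 2:* For any dictionary there is a number $K$ such that every labeling $J$ satisfies

$$\tilde E(J)\le E(J)\le\tilde E(J)+K,\tag{5}$$

$$(1+\theta)\tilde E(J)+K\le(1+\theta)\Big(E(J)+ks\ln k\sum_r\Delta_r\Big).\tag{6}$$

*Proof:* Let $Y^r$ be the reduced form of $X^r$, and let $B_r$ be the number of blank entries of attribute $r$. Put

$$K_r=N\,H(X^r\mid Y^r),\qquad I_r=N\,I(X^r;J\mid Y^r),\qquad K=\sum_rK_r.$$

The number $K$ does not depend on $J$. The chain rule gives

$$E(J)=\tilde E(J)+K-\sum_rI_r.$$

Since $0\le I_r\le K_r$, inequality (5) follows.

A nonblank $Y^r$ determines $X^r$, so $I_r\le B_r\ln k$. If $B_r\le ks\Delta_r$, this is at most $ks\Delta_r\ln k$. Otherwise every value is at most a $1/(ks)$ fraction of the blank entries, and

$$K_r\ge B_r\ln(ks)=(1+1/\theta)B_r\ln k.$$

In both cases $(1+\theta)I_r\le\theta K_r+(1+\theta)ks\Delta_r\ln k$. Substituting this in

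$$(1+\theta)\tilde E(J)+K=(1+\theta)\Big(E(J)+\sum_rI_r\Big)-\theta K$$

proves (6). ■

A full table of counts would have $kV$ cells. We now show that the shared table can replace most of them.

*Lemma 3:* Consider a nonempty reduced stream of $n\le N$ records. Every model satisfies $\tilde E(\phi_c)\le\Psi(c)$. For every labeling $J$, some model satisfies $\Psi(c)\le(1+\theta)\tilde E(J)+\eta$.

*Proof:* Suppose that $\phi_c$ sends $m$ records, with symbol counts $q(v)$, to cluster $j$. Their total loss minus their entropy cost is

$$\sum_v\Big(mc_j(v)-q(v)-q(v)\ln\frac{mc_j(v)}{q(v)}\Big).$$

Each term is nonnegative, which proves the first claim.

For the second claim, take the sizes and counts of the nonempty clusters of $J$. Cluster $j$ lists the symbols with $q_j(v)\ge m_j/s$, of which there are at most $ds$. Let $g(v)$ be the total count of $v$ in the clusters that do not list it. This specifies a model in $\mathcal C$.

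Charge each record its loss in its own cluster. Every cluster that does not list $v$ contributes $(g(v)+\eta/V)/k$ to $\sum_jm_jc_j(v)$. Hence $\sum_jm_j\sum_vc_j(v)\le nd+\eta$, and the first two terms of (3) total at most $\eta$.

A listed entry has $-\ln c_j(v)=\ln(m_j/q_j(v))$. An unlisted entry has $g(v)\ge q_j(v)$ and $m_j/q_j(v)>s$. Therefore

$$-\ln c_j(v)\le\ln\frac{m_j}{q_j(v)}+\ln k\le(1+\theta)\ln\frac{m_j}{q_j(v)}.$$

Summing over the entries completes the proof. ■

The optimum may be far smaller than $N$, so a sample of fixed size would not give a multiplicative guarantee. The levels adapt the sampling rate to $R$.

*Lemma 4:* With probability at least 0.9, the algorithm returns a model $\hat c$ such that every $c\in\mathcal C$ satisfies

$$\Psi(\hat c)\le\Psi(c)+3\eta(\Psi(c)+R).$$

*Proof:* For the analysis, let every level continue sampling after it is abandoned. Put $i^*=0$ if $R<2T$. Otherwise choose $i^*$ with $T\le2^{-i^*}R<2T$. In expectation, level $i^*$ keeps fewer than $2T$ of the records counted by $R$. By Markov's inequality, it is abandoned with probability at most 0.02.

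Let $Z_i(c)$ be $2^i$ times the loss of $c$ on the sample of level $i$. The dictionary is deterministic, so $Z_i(c)$ is a sum of independent terms with total mean $\Psi(c)$. Level 0 is exact.

The Chernoff bound states that a sum of independent $[0,1]$ variables with mean at most $U$ deviates from its mean by more than $\eta U$ with probability at most $2e^{-\eta^2U/3}$. For $1\le i\le i^*$, apply it with $U=2^{-i}(\Psi(c)+R)/\Lambda\ge T/\Lambda$. By the choice of $T$ and a union bound, with probability at least 0.98,

$$|Z_i(c)-\Psi(c)|\le\eta(\Psi(c)+R)\quad\text{for all }i\le i^*\text{ and }c\in\mathcal C.$$

When both events hold, the chosen level is at most $i^*$. Minimality of $\hat c$ then gives $(1-\eta)\Psi(\hat c)\le(1+\eta)\Psi(c)+2\eta R$. The claim follows because $\eta\le1/20$. ■

*Theorem 1:* Let $0<\epsilon\le1$. On every fixed stream, in any order, EntropySketch makes one pass and uses $k^{1+1/\epsilon}\cdot\mathrm{poly}$ words. With probability at least 0.9, it returns a rule of cost at most $(1+\epsilon)\mathrm{OPT}$.

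*Proof:* The tables and samples occupy $O(dL+d(k+T)\log N)$ words. The values of the parameters and (4) give the stated bound, which also covers the output. The final search examines one model at a time.

Let $J^*$ be an optimal labeling, and let $c^*$ be its model from Lemma 3. By (5) and $\theta\le1$, we have $\Psi(c^*)\le2\,\mathrm{OPT}+\eta$. Lemmas 1 and 4 then give

$$\Psi(\hat c)\le(1+\theta)\tilde E(J^*)+12\eta\,\mathrm{OPT}+2\eta.$$

Lemma 1 and the choice of $L$ give $ks\ln k\sum_r\Delta_r\le2\eta\,\mathrm{OPT}$. Using (5), Lemma 3 and (6), we obtain

$$E(\phi_{\hat c})\le\Psi(\hat c)+K\le(1+\theta+16\eta)\mathrm{OPT}+2\eta.$$

If $\mathrm{OPT}=0$, this is below $1/2$, so the cost is zero by Lemma 1. Otherwise $\mathrm{OPT}>1/2$, and the bound is at most $(1+\theta+20\eta)\mathrm{OPT}=(1+\epsilon)\mathrm{OPT}$. ■

### B. Labeling on Arrival

Theorem 1 produces its rule after the pass. When the order is random, the rule can be learned from a short prefix.

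For $x\ge1$, define $\gamma(x)=x\ln x-(x-1)\ln(x-1)$. This function is increasing, with $\gamma(1)=0$ and $\gamma(N)\le G:=1+\ln N$. Inserting a record $X$ into cluster $j$ changes the cost by

$$\sum_{v\in X}\big(\gamma(m_j+1)-\gamma(q_j(v)+1)\big)\in[0,dG].\tag{7}$$

In particular, deleting records never increases a cost or the optimum.

*Theorem 2:* Let $0<\epsilon,\alpha\le1$, and let the records arrive in uniformly random order. In $k^{1+1/\epsilon}\cdot\mathrm{poly}$ words, one can label each record irrevocably on arrival so that, with probability at least 0.9, the cost is at most

$$(1+\epsilon)\mathrm{OPT}+\alpha N+k^{1+1/\epsilon}\cdot\mathrm{poly}.$$

*Proof:* Keep $s$ and $\theta$ as before, and set

$$\eta=\alpha/5,\qquad L=\big\lceil\eta^{-1}dks\ln k\,\ln(100Nd)\big\rceil,\qquad T=\big\lceil\Lambda^2\eta^{-2}\ln(200|\mathcal C|)\big\rceil.$$

The values in the first $L$ records form the dictionary. Let $\hat c$ be a model of least loss on the next $T$ records. These $L+T$ records receive label 1, and all later records are labeled by $\phi_{\hat c}$. If $N\le L+T$, the claim follows from (7), so assume otherwise.

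A value with count above $\eta N/(dks\ln k)$ is missed by the dictionary with probability at most $1/(100Nd)$. There are at most $Nd$ values. Hence $ks\ln k\sum_r\Delta_r\le\eta N$ with probability at least 0.99.

Condition on the first $L$ records, and call the remaining multiset $\mathcal D'$. The next $T$ records are a uniform sample from $\mathcal D'$ without replacement. Hoeffding's inequality [14] bounds the probability that their mean loss under a fixed model is off by more than $\eta$ by $2e^{-2T\eta^2/\Lambda^2}$. So, with probability at least 0.99, $\Psi(\hat c)\le\min_c\Psi(c)+2\eta N$ on $\mathcal D'$.

Apply Lemmas 2 and 3 to $\mathcal D'$. The cost of $\phi_{\hat c}$ on it is at most

$$(1+\theta)(\mathrm{OPT}+\eta N)+\eta+2\eta N\le(1+\epsilon)\mathrm{OPT}+\alpha N.$$

To obtain the announced labeling, delete the $T$ sampled records and insert the first $L+T$ records with label 1. By (7), this adds at most $(L+T)dG$. ■

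### C. Arbitrary Families of Rules

A good clustering may have a short description even though all its values are rare, as with a rule on address prefixes. Such clusterings can also be found in one pass.

*Theorem 3:* Let $0<\alpha\le1$, and fix a stream in any order and a finite family $\Phi$ of rules. There is a one-pass summary of $k\ln(2|\Phi|)\cdot\mathrm{poly}$ words which, with probability at least 0.9, estimates $E(\phi)$ within $\alpha N$ for all $\phi\in\Phi$. The summary depends on $\Phi$ only through its size. In particular, it yields a rule of cost at most $\min_{\phi\in\Phi}E(\phi)+2\alpha N$.

*Proof:* Add an attribute 0 with a single value. For a position $i$ and an attribute $r$, let $A_{ir}$ be the set of positions $i'\ge i$ with the same $r$th value as $X_i$. Fix $\phi$, and let $\rho_{ir}$ count the positions in $A_{ir}$ with label $\phi(X_i)$.

Over the occurrences of value $v$ in cluster $j$, the number $\rho_{ir}$ takes each of the values $1,\dots,q_j(v)$ once. The corresponding terms $\gamma(\rho_{ir})$ sum to $q_j(v)\ln q_j(v)$. Hence

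$$E(\phi)=N\sum_{r=1}^d(\Gamma_0-\Gamma_r),\qquad\text{where }\ \Gamma_r=\frac1N\sum_i\gamma(\rho_{ir}).$$

It suffices to estimate each $\Gamma_r$ within $\alpha/(2d)$.

Put $\beta=\alpha/(20dG)$ and $w=\lceil k/\beta^4\rceil$. A *probe* for attribute $r$ chooses $i$ uniformly. It stores $X_i$, the number $n=|A_{ir}|$, and a uniform sample of $\min(n,w)$ records from $A_{ir}$ without replacement. Two nested reservoir samples do this in one pass, without reference to $\phi$.

Let $\hat\rho$ be $n$ times the fraction of the sample with label $\phi(X_i)$, raised to 1 if it is smaller. We estimate $\gamma(\rho)$, where $\rho=\rho_{ir}$, by $\gamma(\hat\rho)$. The estimate is exact when $n\le w$.

Call $i$ bad if $\rho<\beta n/k$. A value with total count $q$ has at most $\beta q/k$ bad positions in each cluster. Thus $i$ is bad with probability at most $\beta$.

If $i$ is not bad and $n>w$, the sampled fraction has relative variance at most $k/(\beta w)\le\beta^3$. By Chebyshev's inequality, $|\hat\rho-\rho|\le\beta\rho$ except with probability $\beta$. Here $\rho\ge\beta^{-3}\ge8$, so $\gamma'(x)\le1/(x-1)\le3/\rho$ for $x\ge\rho/2$. The error in $\gamma$ is then at most $3\beta$.

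The bias of a probe is therefore at most $3\beta+2\beta G\le\alpha/(4d)$. Average

$$t=\big\lceil8d^2G^2\alpha^{-2}\ln\big(20(d+1)|\Phi|\big)\big\rceil$$

independent probes for each attribute. Their values lie in $[0,G]$. Hoeffding's inequality and a union bound put all the averages, for all $\phi\in\Phi$, within $\alpha/(4d)$ of their means with probability at least 0.9. The probes occupy $O(d^2tw)$ words. ■

## III. Lower Bounds

We now show that the exponent in Theorem 1 is necessary. The bound covers both ways of reporting a clustering.

*Definition 1:* An *$S$-bit method* may use, free of charge, a random string $\omega$ independent of the stream. It has one of two forms.

- It computes an $S$-bit string $u$, with no limit on passes, time or working space. Every record $X$ then receives the label $\phi_{\omega,u}(X)$.
- It makes one pass with an $S$-bit state. Record $X_i$ receives the label $\phi_{\omega,i,u}(X_i)$, where $u$ is the state just before its arrival.

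EntropySketch has the first form. CSketch and the algorithm of Theorem 2 have the second.

In this section $s$ is an integer, chosen in Theorem 4. Let $M=100d(ks)^2$. For each class $z\le k$, attribute $r\le d$ and index $t\le s$, draw a value $a(z,r,t)$ independently and uniformly from $\{1,\dots,M\}$. With probability at least 0.99, the $ks$ values of each attribute are distinct.

Given this table, a record is generated by choosing a uniform class $Z$ and then, independently for each $r$, a uniform one of $a(Z,r,1),\dots,a(Z,r,s)$. Call this distribution $P$. The stream consists of $N$ independent records from $P$. Labeling by class shows that

$$\mathrm{OPT}\le Nd\ln s.\tag{8}$$

For a rule $\phi$, let $\pi$ be the distribution of its label on a uniform record of $\{1,\dots,M\}^d$. Let $\pi_z$ be the distribution of its label in class $z$. We call $\phi$ *$\tau$-blind* if

$$\frac1k\sum_z\mathrm{TV}(\pi_z,\pi)\le\tau,\tag{9}$$

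where TV is total variation distance.

*Lemma 5:* If $s\ge dk/\tau^2$, a fixed rule fails to be $\tau$-blind with probability at most $\exp(-\tau^2ks/(2d))$.

*Proof:* The number $\pi_z(j)$ is an average of $s^d$ indicators, one for each tuple of indices, and each has mean $\pi(j)$. Two indicators are independent unless their tuples agree in some coordinate. At most a fraction $d/s$ of ordered pairs do so, and each such pair has covariance at most $\pi(j)$. Hence $\pi_z(j)$ has variance at most $d\pi(j)/s$. The expectation of the left side of (9) is therefore at most

$$\frac12\sum_j\sqrt{d\pi(j)/s}\le\frac12\sqrt{dk/s}\le\frac\tau2.$$

McDiarmid's inequality [18] concerns a function of $n$ independent variables that changes by at most $\delta$ when one variable changes. Such a function exceeds its mean by $x$ with probability at most $\exp(-2x^2/(n\delta^2))$. Changing one table value moves a single $\pi_z$ by at most $1/s$ in total variation. We may thus take $n=kds$, $\delta=1/(ks)$ and $x=\tau/2$. ■

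A blind rule can still gain $\ln k$ nats on one attribute, for example by hashing it. The true classes gain $\ln k$ on every attribute at once. We show next that a blind rule cannot.

Let $h$ denote binary entropy. Fano's inequality states that if $A$ and $B$ take values in a set of size $n$ and differ with probability at most $\tau\le1/2$, then $H(A\mid B)\le h(\tau)+\tau\ln n$. By coupling, the same expression bounds the difference between the entropies of two distributions on $n$ points within total variation distance $\tau$.

*Lemma 6:* Suppose that the table values of each attribute are distinct and that $\tau\le1/2$. Let $X$ have distribution $P$. Let $J=\phi(X)$, where $\phi$ is drawn independently of $(Z,X)$ from any distribution over $\tau$-blind rules. Then

$$\sum_rH(X^r\mid J)\ge d\ln(ks)-\ln k-d\big(h(\tau)+\tau\ln k\big).$$

*Proof:* By convexity, (9) also holds for the mixture of rules. We can therefore couple $J$ with a label $J'$ that is independent of $Z$ and differs from $J$ with probability at most $\tau$. Hence

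$$I(Z;J)\le I(Z;J')+H(J\mid J')\le h(\tau)+\tau\ln k.$$

The attributes are independent given $Z$, so

$$\sum_rI(X^r;J\mid Z)\le I(X;J\mid Z)\le\ln k.$$

Finally, $I(X^r;J)\le I(Z;J)+I(X^r;J\mid Z)$ and $H(X^r)=\ln(ks)$. Summing over $r$ proves the lemma. ■

*Theorem 4:* Let $k,d\ge2$ and $0<\epsilon\le1$. Put

$$\tau=\frac{\epsilon^2}{100\ln k},\qquad s=\big\lfloor e^{-2}k^{(1-1/d)/\epsilon}\big\rfloor,\qquad N=s^9.$$

Suppose that $s\ge dk/\tau^2$ and

$$S\le\frac{\tau^2ks}{2d}-9\ln s-5.\tag{10}$$

Then, on the random stream above, every $S$-bit method has cost at least $(1+\epsilon)\mathrm{OPT}+\epsilon dN$ with probability at least 0.9.

*Proof:* Fix $\omega$. The method can use at most $N2^S$ rules, and this collection does not depend on the table. By Lemma 5 and (10), all of them are $\tau$-blind with probability at least $1-e^{-5}>0.99$. Fix a table for which this holds and whose values are distinct within each attribute.

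Let $\phi_i$ be the rule applied to $X_i$. Let $\hat Q_r$ be the empirical distribution of the pairs $(X_i^r,\phi_i(X_i))$. Let $Q_r$ be the distribution of $(X^r,\phi_i(X))$ for a fresh record $X$ from $P$ and an independent uniform $i$. Both are distributions on $k^2s$ cells. We claim that, with probability at least 0.99, they agree within $\zeta=2\tau/(k^2s)$ in every cell, for every $r$.

For a method of the second form, $\phi_i$ is determined before $X_i$ is drawn. In a given cell, $N(\hat Q_r-Q_r)$ is therefore a sum of martingale differences, each conditionally confined to an interval of length 1. By the Azuma–Hoeffding inequality, the deviation exceeds $\zeta$ with probability at most $2e^{-2N\zeta^2}$. For a method of the first form, Hoeffding's inequality gives the same bound for each of the $2^S$ possible rules.

The hypotheses imply $k,d,\tau^{-2}\le s$ and $S\le s^2$. Thus $N\zeta^2\ge4s^2$, and there are at most $2^Sdk^2s\le s^4e^{s^2}$ events to exclude. Their total probability is at most $2s^4e^{-7s^2}<0.01$, which proves the claim.

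It follows that $\mathrm{TV}(\hat Q_r,Q_r)\le\tau$. Since $H(X^r\mid J)=H(X^r,J)-H(J)$, the conditional entropies under $\hat Q_r$ and $Q_r$ differ by at most $2h(\tau)+\tau\ln(k^3s)$. Lemma 6 applies to the distributions $Q_r$. The cost is therefore at least

$$Nd\big(\ln s+(1-1/d)\ln k-\kappa\big),\qquad\text{where }\ \kappa=3h(\tau)+\tau\ln(k^4s).$$

Using $h(\tau)\le2\sqrt\tau$ and $\ln k\le\ln s\le(\ln k)/\epsilon$, we get

$$\kappa\le\frac{0.6\,\epsilon}{\sqrt{\ln2}}+\frac\epsilon{20}<\epsilon.$$

The choice of $s$ gives $(1-1/d)\ln k\ge\epsilon\ln s+2\epsilon$. Hence the cost is at least $(1+\epsilon)Nd\ln s+\epsilon dN$, and (8) completes the proof. ■

*Corollary 1:* Let $k,d\ge2$ and $0<\epsilon\le1/4$. Suppose that an $S$-bit method achieves cost at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $1/2$ on every multiset of records presented in random order. Then

$$S\ge\Big\lfloor\frac{k^{1+(1-1/d)/\epsilon}}{p(d,\ln k,1/\epsilon)}\Big\rfloor$$

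for a fixed polynomial $p$. If $d\ge(\ln k)/\epsilon$, the numerator may be replaced by $k^{1+1/\epsilon}$. Only streams with $\log N,\log M=O((\log k)/\epsilon)$ are needed.

*Proof:* Put $y=k^{(1-1/d)/\epsilon}$, so that $y\ge k^2$. If $s<dk/\tau^2$, then $y\le2e^2d\sqrt y/\tau^2$. In that case $ky$ is bounded by a polynomial in $d/\tau$, and a suitable $p$ makes the claimed bound zero.

Otherwise, consider the stream of Theorem 4. Conditioned on its multiset, it is in uniformly random order, so (10) must fail. We have $s\ge y/(2e^2)$ and $\ln s\le(\ln k)/\epsilon$. If the first term of (10) is at least twice the amount subtracted from it, the claim follows. If not, $ky$ is again polynomially bounded, and the claimed bound is zero for a suitable $p$.

Finally, $d\ge(\ln k)/\epsilon$ implies $y\ge k^{1/\epsilon}/e$. ■

On these streams, the word length and the polynomial factor in Theorem 1 are polynomial in $d$, $\ln k$ and $1/\epsilon$. The upper and lower bounds can therefore be compared directly.

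*Observation 1:* For $\epsilon\le1/4$ and $d\ge(\ln k)/\epsilon$, the memory needed to produce a $(1+\epsilon)$-approximate rule is $k^{1+1/\epsilon}$ up to polynomial factors. Apart from those factors, halving $\epsilon$ squares the memory per cluster.

For the default $k=15$ of [1], the leading term is about $7.6\cdot10^5$ at $\epsilon=1/4$, and about $8.6\cdot10^{12}$ at $\epsilon=1/10$.

*Observation 2:* Theorem 4 is consistent with the guarantee for single assignments in [1]. On the event used in its proof, every value occurs at most $2N/(ks)$ times. The dot product of a record with a cluster holding a fraction $f$ of the final stream is then at most $2d/(fks)$. For large $s$, this is below any fixed tolerance $b$, although the classes share no values at all.

## IV. Conclusions and Summary

Under the entropy objective, one pass can come within a factor $1+\epsilon$ of the best clustering available in unlimited space, using a number of words that does not depend on the domain. The price is $k^{1+1/\epsilon}$ up to polynomial factors. For $\epsilon\le1/4$ and $d\ge(\ln k)/\epsilon$, no encoding of the rule avoids this price, and neither do extra passes or random arrival order. On any individual stream, a rule from a fixed family of short descriptions can be matched up to an additive error, with memory $k\cdot\mathrm{poly}$ times the description length.

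The results are theoretical. We have not optimized the polynomial factors, and the search over models takes time exponential in their size. For fixed $d\ge2$ and $\epsilon\le1/4$, the correct exponent lies between $1+(1-1/d)/\epsilon$ and $1+1/\epsilon$, and we have not determined it. We also leave open whether the factor $k$ in Theorem 3 is necessary.
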